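# Asynchronous Federated Learning with Arbitrary Messages: Optimal Rates and Unconditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) spends local computation in order to save rounds of communication, and asynchronous FL (AFL) tries to avoid waiting for those rounds. Known lower bounds on how far this can go restrict the clients to prescribed operations, such as gradient or proximal steps. They leave open whether a protocol with better messages could converge much faster.

We show that it cannot. Clients may know their objectives completely, compute without limit and send arbitrary messages. For smooth, strongly convex objectives with condition number $\kappa$ in high dimension $d$, the minimax distance to the optimum after $\mathcal J$ server updates with staleness at most $\tau_{\max}$ is, up to an absolute constant and the size of the solution,
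$$\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{\lceil \mathcal J/(\tau_{\max}+1)\rceil}.$$
For linear regression the lower bound holds until the total communication is quadratic in $d$. For general objectives it holds until the communication is exponential in $d$. The known FedSplit method attains the rate with communication linear in $d$.

The same technique determines, up to logarithms, the round complexity of training a linear support vector machine (SVM) on separable data with polynomial communication. It is $\gamma^{-2/3}$ for margin $\gamma$, and $d$ when no margin is assumed.

**Index Terms:** Federated Learning, Asynchronous Federated Learning, Communication Complexity, Lower Bounds, Support Vector Machines.

## I. Introduction

In FL, a server trains a model on data that stay with the clients. FedAvg [2] lets each client take several local steps between exchanges. SCAFFOLD [3] and ProxSkip [4] correct the drift that these steps cause on heterogeneous data. FedSplit [5] replaces the steps by exact proximal solves, and FedNL [6] transmits compressed Hessians. For arbitrarily heterogeneous clients and messages of about the size of the model, the best global guarantee in high dimension is $O(\sqrt\kappa\log(1/\varepsilon))$ rounds.

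In AFL, clients work from stale information. Forootani and Iervolino [1] study local SGD in this setting. They assume strong convexity, bounded staleness and bounded heterogeneity at the optimum, and they experiment with linear regression and SVMs. For gradient methods, a delay $\tau$ is known to slow linear convergence by a factor of order $\tau$ [7], and recent accelerated methods attain the rate $1-\Theta(1/(\tau\sqrt\kappa))$ [8].

The matching lower bounds restrict the algorithm. Arjevani and Shamir [9] proved that $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds are needed when every computed point obeys a linear-span condition. Later bounds for networks, delays and heterogeneous speeds assume similar conditions or access through an oracle [10]–[12]. These restrictions are essential to the proofs. The hard instances are simple enough for a client to describe its whole objective in one short message.

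Bounds for arbitrary protocols mostly concern the total number of bits [13]–[15]. They say nothing about rounds once the budget exceeds what accelerated gradient descent uses. For rounds, it is known that one-round or one-pass regression needs $\Omega(d^2)$ bits [9], [16], and that $r$-round planar linear programming with $n$ constraints needs about $n^{\Omega(1/r)}$ bits [17]. To our knowledge, the multi-round bound of [9] has not been proved without a restriction on the algorithm.

### A. Motivation

A client owns its data and is not confined to an oracle. It can send sketches, low-rank approximations of its Hessian, coresets or synthetic examples. It can also try to defeat staleness by answering in advance many of the questions that the server might ask next. The question behind [1], and behind much of the work above, is whether any such scheme can escape the cost of heterogeneity and delay. Answering it requires a model that limits only the number of transmitted bits.

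### B. Contributions

(i) We determine the minimax error of AFL over all randomized protocols, up to an absolute constant factor (Theorem 1). This identifies the exact linear rate and its exact dependence on staleness.

(ii) When $\kappa$ and the number of rounds are $d^{o(1)}$, the lower bound holds against $d^{2-o(1)}$ bits for linear regression and against $\exp(d^{1-o(1)})$ bits for general objectives. Both exponents of $d$ are optimal. This removes the structural assumption from the smooth lower bounds of [9].

(iii) For separable SVM classification we prove unconditional lower bounds of $\tilde\Omega(\gamma^{-2/3})$ and $\Omega(d)$ rounds (Theorem 2). Both are tight up to logarithms (Theorem 3).

(iv) The main tool is a round-by-round bound for chasing a vector through private random rotations (Lemma 3). It is a linear analogue of the pointer-chasing bound of Nisan and Wigderson [18].

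The lower bounds are the new results. The upper bounds use known methods, and we prove them for completeness.

Section II gives the preliminaries and Section III the model. Section IV develops the tools, and Section V proves the optimal rate. Section VI treats SVMs, and Section VII concludes.

## II. Preliminaries and Main Assumptions

**Notation.** We write $[N]=\{1,\dots,N\}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $P_E$ is the orthogonal projection onto a subspace $E$. Mutual information $I(\cdot\,;\cdot)$ is measured in nats. For $0<\mu<L$ we set
$$\kappa=\frac L\mu,\qquad \omega=\sqrt{\mu L},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\frac{L-\omega}{L+\omega}=\frac{\omega-\mu}{\omega+\mu}\le e^{-2/\sqrt\kappa}.$$
The class of $\mu$-strongly convex functions with $L$-Lipschitz gradient is $\mathcal S_{\mu,L}$.

**Key Mathematical Concepts.** We use three standard facts.

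- **Co-coercivity** [19, Thm. 2.1.12]. Let $f\in\mathcal S_{\mu,L}$, $u=x-y$ and $g=\nabla f(x)-\nabla f(y)$. Then
$$(L+\mu)\langle g,u\rangle\ge \omega^2\|u\|^2+\|g\|^2. \tag{1}$$

- **Rectangle property.** Suppose $X$ and $Y$ are independent given $\Pi$. They remain independent after further conditioning on a function of $(X,\Pi)$, on a function of $(Y,\Pi)$, or on both. Conditioning only on a function of $(Y,\Pi)$ does not change the conditional law of $X$.

- **Entropy inequality** (Donsker–Varadhan). Let $U,H$ be random variables and let $\lambda>0$. Suppose the bounded functions $q_h$ satisfy $\ln\mathbb E e^{\lambda q_h(U)}\le b$ for every fixed $h$, under the marginal law of $U$. Then
$$\mathbb E\,q_H(U)\le\frac{I(U;H)+b}{\lambda}. \tag{2}$$

### A. Assumptions

There are $C$ clients with objectives $\mathcal F_c:\mathbb R^d\to\mathbb R$. Their average is $\mathcal F$, and its minimizer is $x^*$.

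**Assumption 1 (Smoothness and Strong Convexity).** Each $\mathcal F_c$ belongs to $\mathcal S_{\mu,L}$.

**Assumption 2 (Heterogeneity at the Optimum).** With $\beta_*^2=\frac1C\sum_c\|\nabla\mathcal F_c(x^*)\|^2$,
$$\|x^*\|^2+\frac{\beta_*^2}{\mu L}\le R^2.$$

We call an instance a *linear regression instance* if each $\mathcal F_c(x)$ has the form $\frac12\|A_cx-b_c\|^2$.

## III. Problem Formulation

A protocol runs for $\mathcal J\ge1$ server updates. At update $j$, client $c$ delivers a message, which may be empty. The message is an arbitrary measurable function of three things: the whole objective $\mathcal F_c$, a shared random seed, and all messages of all clients from updates $1,\dots,j-1-\tau_{c,j}$. At the end, the server computes an estimate $\hat x$ from the messages and the seed.

**Assumption 3 (Bounded Staleness).** The delays are integers with $0\le\tau_{c,j}\le\tau_{\max}$.

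**Assumption 4 (Communication Budget).** For each seed and each pattern of delays, the sequence of all messages takes at most $2^S$ values, where $S\ge1$ is an integer.

Local computation and transmissions from the server are free. The model includes every finite-precision implementation of the methods in Section I, with exact or stochastic gradients and with any client sampling rule.

When $\tau_{\max}=0$ we call the updates *rounds*. In general we put
$$T=\Big\lceil\frac{\mathcal J}{\tau_{\max}+1}\Big\rceil .$$

The method that turns out to be optimal is FedSplit [5], a form of Peaceman–Rachford splitting. We state it with rounding. Let $\mathcal N$ be a $\zeta$-net of the ball of radius $3\sqrt C R$ about the origin, where $\zeta=\rho^TR/(3T)$. By the volume bound we can take $|\mathcal N|\le(1+18T\sqrt C\rho^{-T})^d$.

> **Algorithm 1** (FedSplit with rounding). Start from $z_c^0=0$ and $x^0=0$. For $t=1,\dots,T$:
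> 1. **Local update.** Client $c$ sets $u=2x^{t-1}-z_c^{t-1}$ and computes $y=\arg\min_x\{\mathcal F_c(x)+\frac\omega2\|x-u\|^2\}$.
> 2. **Message.** It sends the point $z_c^t\in\mathcal N$ nearest to $2y-u$.
> 3. **Global update.** The server sets $x^t=\frac1C\sum_cz_c^t$.

Its budget is
$$S_0=\big\lceil CTd\log_2(1+18T\sqrt C\rho^{-T})\big\rceil .$$

## IV. Theoretical Requisite for the Lower Bounds

The first lemma reduces staleness to rounds.

**Lemma 1.** If all delays equal $\tau_{\max}$, every protocol with $\mathcal J$ updates can be simulated in $T$ rounds. Conversely, every $T$-round protocol can be run in $\mathcal J$ updates under any delays satisfying Assumption 3. Neither simulation increases the budget.

*Proof.* Divide the updates into $T$ consecutive windows of length $\tau_{\max}+1$, the last possibly shorter. Under maximal delays, a message depends only on earlier windows, so each window is one round. For the converse, deliver the messages of round $t$ at the first update of window $t$. ∎

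We next describe a two-player game. Let $U_1,\dots,U_m$ be independent random maps. Fix $v_0$ and put $v_t=U_t(v_{t-1})$. Player 1 knows the maps with odd index, and player 2 knows those with even index. The players try to guess $v_t$. There are two versions.

- **Rotation chain.** Each $v_t$ is a unit vector in $\mathbb R^k$, and $U_t$ is a Haar-distributed orthogonal matrix. A guess of size $r$ is a subspace $E$ of dimension at most $r$. Its score on $v$ is $\|P_Ev\|^2$.
- **Pointer chain.** Each $v_t$ lies in $[N]$, and $U_t:[N]\to[N]$ is a uniformly random function. A guess of size $r$ is a set $E$ of at most $r$ elements. Its score on $v$ is $\mathbf 1\{v\in E\}$.

The following moment bounds are proved in the Appendix.

**Lemma 2.**

*Case I.* Let $q$ be a positive semidefinite quadratic form on $k\times k$ matrices. Suppose $q(A)\le\|A\|_F^2/r$ for all $A$, and $\mathbb Eq(G)\le r$ for a matrix $G$ of independent standard Gaussians. For a Haar orthogonal matrix $U$,
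$$\ln\mathbb E\exp\big(kr\,q(U)/12\big)\le r^2/2 .$$

*Case II.* Let $U:[N]\to[N]$ be uniformly random. Suppose $q(U)=\sum_wY_w(U(w))$ with $0\le Y_w\le1/r$ and $\mathbb Eq(U)\le r/N$. Then
$$\ln\mathbb E\exp\big(r\,q(U)\big)\le2r^2/N .$$

The next lemma says that the players advance only one link per round. The idea is that a player who does not yet know $v_t$ must spread its bits over the many values that $v_t$ could take. Case II is a variant of the classical bound [18].

**Lemma 3.** Consider a deterministic two-player protocol with budget $S$ in one of the following cases.

- *Case I:* a rotation chain with $k\ge192m^2\sqrt S$, and $r=\lceil\sqrt S\rceil$.
- *Case II:* a pointer chain with $N\ge512m^2S$, and $r=16mS$.

For every $t\in[m]$, a guess of size $r$ computed from the first $t-1$ rounds has expected score at most $1/8$ on $v_t$.

*Proof.* Add empty rounds if necessary. Let $\Pi_t$ consist of the messages of the first $t$ rounds together with $v_1,\dots,v_t$. The value $v_t$ is determined by $\Pi_{t-1}$ and the input of the player who holds $U_t$. By the rectangle property and induction, the two inputs are independent given $\Pi_t$.

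Let $p_t$ be the supremum of the expected score on $v_t$ over all guesses of size $r$ that are functions of $\Pi_{t-1}$. It suffices to show $p_t\le1/8$. Since $v_1$ is uniform, $p_1\le r/k$ in Case I and $p_1\le r/N$ in Case II.

Fix $t<m$ and a guess $E=E(\Pi_t)$ for $v_{t+1}$. Let $X$ be the input of the player who holds $U_t$. Let $H$ consist of $\Pi_{t-1}$ and the round-$t$ message of the other player. Then:

(a) $E$ and $v_t$ are functions of $(H,X)$.

(b) Given $H$, the input $X$ is independent of $U_{t+1}$ and has the same law as it has given $\Pi_{t-1}$.

(c) $I(U_{t+1};H)\le S$. Indeed, $U_{t+1}$ is independent of $v_1,\dots,v_{t-1}$, and the rest of $H$ takes at most $2^S$ values.

*Case I.* The matrix $\Sigma=\mathbb E[v_tv_t^\top\mid\Pi_{t-1}]$ has trace one. Let $Q$ be the span of its top $r$ eigenvectors, and put $v'=v_t-P_Qv_t$. The subspace $Q$ is an admissible guess for $v_t$, so $\mathbb E\|P_Qv_t\|^2\le p_t$. The remaining eigenvalues of $\Sigma$ are at most $1/r$, so (b) gives
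$$\mathbb E[v'v'^\top\mid H]\preceq \tfrac1r\,\mathrm{Id}.$$
For a fixed matrix $A$, define
$$q_H(A)=\mathbb E\big[\|P_EAv'\|^2\mid H\big].$$
This quadratic form satisfies $q_H(A)\le\|A\|_F^2/r$. Its mean over an independent Gaussian matrix is $\mathbb E[\dim(E)\|v'\|^2\mid H]\le r$. Hence Lemma 2 applies to it.

By (a) and (b), $\mathbb E\|P_EU_{t+1}v'\|^2=\mathbb E\,q_H(U_{t+1})$. By (2) and (c), this is at most
$$\Delta:=\frac{12S}{kr}+\frac{6r}{k}\le\frac{24\sqrt S}{k}\le\frac1{8m^2}.$$
Since $U_{t+1}$ is an isometry,
$$\|P_Ev_{t+1}\|\le\|P_Qv_t\|+\|P_EU_{t+1}v'\|.$$
Minkowski's inequality now gives $\sqrt{p_{t+1}}\le\sqrt{p_t}+\sqrt\Delta$. As $p_1\le\Delta$, we obtain $p_t\le t^2\Delta\le1/8$.

*Case II.* Let $Q$ be the set of the $r$ most likely values of $v_t$ given $\Pi_{t-1}$. Then $\Pr(v_t\in Q)\le p_t$, and each value outside $Q$ has conditional probability at most $1/r$. For a fixed function $A:[N]\to[N]$, define
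$$q_H(A)=\sum_{w\notin Q}\Pr\big(v_t=w,\ A(w)\in E\mid H\big).$$
Each summand depends on $A$ only through $A(w)$, and it lies in $[0,1/r]$ by (b). The mean of $q_H$ over an independent uniform function is at most $r/N$. By (a)–(c), Lemma 2 and (2),
$$\Pr(v_{t+1}\in E,\ v_t\notin Q)=\mathbb E\,q_H(U_{t+1})\le\frac Sr+\frac{2r}N\le\frac1{8m}.$$
Hence $p_{t+1}\le p_t+1/(8m)$. As $p_1\le1/(8m)$, the claim follows. ∎

To place a pointer chain in dimension logarithmic in $N$, we use nearly orthogonal vectors, a familiar device in convex lower bounds [23], [24].

**Lemma 4.** Let $N\ge2$, $\eta=1/(16m)$ and $k=\lceil1024m^2\ln N\rceil$. There are $e_1,\dots,e_N\in\{\pm k^{-1/2}\}^k$ with $|\langle e_w,e_{w'}\rangle|\le\eta$ for $w\ne w'$. For every unit vector $u$, fewer than $16m$ of them satisfy $\langle e_w,u\rangle^2>1/(8m)$.

*Proof.* Choose the signs at random. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-k\eta^2/2}\le2/N^2$. A union bound gives the first claim.

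The Gram matrix of any $j$ of these vectors has norm at most $1+j\eta$. If all $j$ satisfy the last inequality, then $j/(8m)<1+j/(16m)$, so $j<16m$. ∎

From now on, a pointer $w$ is represented by the vector $e_w$. We call these vectors *admissible* in Case II, and we call all unit vectors of $\mathbb R^k$ admissible in Case I. In both cases, the maps $U_t$ send admissible vectors to admissible vectors.

**Remark 1.** Let $m\ge3$, assume the conditions of Lemma 3, and let $u$ be a unit vector computed from the first $t-1$ rounds. Then
$$\mathbb E\langle u,v_t\rangle^2\le\tfrac18+\tfrac1{8m}\le\tfrac16. \tag{3}$$
In Case I, guess the line through $u$. In Case II, guess the set of vectors in the last sentence of Lemma 4.

The last tool turns one map into a convex function.

**Lemma 5.** Put $\theta=\rho$ in Case I and $\theta=\rho\sqrt{(1-\eta)/(1+\eta)}$ in Case II. For every map $U$ of the respective kind there is $\varphi_U\in\mathcal S_{\mu,L}$ on $\mathbb R^k\times\mathbb R^k$ such that
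$$\nabla\varphi_U\big(v,\ \theta U(v)\big)=\omega\big(v,\ -\theta U(v)\big)\quad\text{for every admissible }v. \tag{4}$$
In Case I, $\varphi_U$ is a sum of squares of linear forms.

*Proof.* *Case I.* Take
$$\varphi_U(p,q)=\tfrac L4\|q-Up\|^2+\tfrac\mu4\|q+Up\|^2 .$$
Its Hessian has eigenvalues $L$ and $\mu$. Identity (4) follows from
$$L(1-\rho)+\mu(1+\rho)=2\omega,\qquad L(1-\rho)-\mu(1+\rho)=2\omega\rho .$$

*Case II.* We build an explicit smooth convex interpolant (compare [27]). For admissible $v$, put
$$x_v=\big(v,\ \theta U(v)\big),\qquad g_v=\big((\omega-\mu)v,\ -\theta(\omega+\mu)U(v)\big).$$
Let $K$ be the convex hull of the points $g_v$, and define
$$\varphi_U(x)=\frac\mu2\|x\|^2+\max_{g\in K}\Big\{\langle g,x\rangle-\frac{\|g\|^2}{2(L-\mu)}\Big\}.$$
The maximum is convex in $x$, and its gradient is the projection of $(L-\mu)x$ onto $K$. Thus $\varphi_U\in\mathcal S_{\mu,L}$.

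The right side of (4) equals $\mu x_v+g_v$, so we must show that $(L-\mu)x_v$ projects to $g_v$. We have
$$(L-\mu)x_v-g_v=\big((L-\omega)v,\ \theta(L+\omega)U(v)\big).$$
For admissible $v'\ne v$, the inner product of this vector with $g_{v'}-g_v$ is
$$(L+\omega)(\omega+\mu)\Big[\theta^2\big(1-\langle U(v),U(v')\rangle\big)-\rho^2\big(1-\langle v,v'\rangle\big)\Big].$$
The bracket is at most $\theta^2(1+\eta)-\rho^2(1-\eta)=0$. This is the optimality condition for the projection. ∎

## V. Convergence Analysis of Arbitrary AFL Protocols

### A. The rate of Algorithm 1

The following guarantee is that of [5], [20], with the rounding error included.

**Lemma 6.** Under Assumptions 1 and 2, Algorithm 1 satisfies $\|x^T-x^*\|\le\frac43\rho^TR$.

*Proof.* The local update maps $u=y+\nabla\mathcal F_c(y)/\omega$ to $y-\nabla\mathcal F_c(y)/\omega$. By (1), the squared distance between two outputs is at most
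$$\frac{L+\mu-2\omega}{L+\mu+2\omega}=\rho^2$$
times the squared distance between the inputs.

Give tuples $z=(z_c)$ the norm $(\frac1C\sum_c\|z_c\|^2)^{1/2}$, and let $\bar z$ denote their mean. The map $z\mapsto(2\bar z-z_c)_c$ is an isometry. So one round without rounding is a $\rho$-contraction. Its fixed point is $z_c^*=x^*-\nabla\mathcal F_c(x^*)/\omega$, which has mean $x^*$ and norm at most $R$.

By induction, $\|z^t-z^*\|\le\rho^tR+t\zeta\le\frac43R$. Here we use that the tuple to be rounded has norm at most $3R$, so each of its entries lies in the ball covered by $\mathcal N$. Finally, $\|x^T-x^*\|\le\|z^T-z^*\|\le\frac43\rho^TR$. ∎

### B. The hard instance

Following Nesterov [19] and Arjevani and Shamir [9], we use a chain whose links alternate between two clients. Here each link carries a large private random map.

Write $x=(x_1,\dots,x_m)$ with $x_t\in\mathbb R^k$. Define
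$$\psi_1=\frac\omega2\|x_1-2v_1\|^2,\qquad \psi_{m+1}=\frac\omega2\|x_m\|^2,$$
$$\psi_t=\theta^{2(t-2)}\,\varphi_{U_t}\Big(\frac{x_{t-1}}{\theta^{t-2}},\frac{x_t}{\theta^{t-2}}\Big)\quad(2\le t\le m),$$
and
$$\mathcal F_1=\sum_{t\text{ odd}}\psi_t,\qquad \mathcal F_2=\sum_{t\text{ even}}\psi_t .$$
Player $c$ can construct $\mathcal F_c$ from its own input.

**Lemma 7.** Both functions lie in $\mathcal S_{\mu,L}$. Their sum is minimized at $x_t^*=\theta^{t-1}v_t$, and $\|\nabla\mathcal F_c(x^*)\|=\omega\|x^*\|$ for $c=1,2$.

*Proof.* The block $x_t$ occurs only in $\psi_t$ and $\psi_{t+1}$, and these belong to different clients. So each $\mathcal F_c$ is a sum of functions in $\mathcal S_{\mu,L}$ on disjoint groups of blocks that cover all coordinates. This gives the first claim.

At the stated point, the gradient of $\psi_t$ with respect to $x_t$ is $-\omega x_t^*$, and that of $\psi_{t+1}$ is $\omega x_t^*$. This follows from (4), and by direct differentiation for the two end terms. The other claims follow. ∎

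### C. The optimal rate

Let $\mathcal E$ be the infimum, over all protocols with $\mathcal J$ updates and budget $S$, of the worst-case value of $\mathbb E\|\hat x-x^*\|^2$ under Assumptions 1–3. Let $\mathcal E_{\rm reg}$ be the same quantity for linear regression instances.

**Theorem 1.** Let $C$ be even. Put $T=\lceil\mathcal J/(\tau_{\max}+1)\rceil$ and $m=T+\lceil\sqrt\kappa\rceil$.

(i) If $d\ge200\,m^3\sqrt S$, then $\mathcal E_{\rm reg}\ge\frac13\rho^{2T}R^2$.

(ii) If $d\ge1025\,m^3\ln(512m^2S)$, then $\mathcal E\ge\frac13\rho^{2T}R^2$.

(iii) If $S\ge S_0$, then $\mathcal E_{\rm reg}\le\mathcal E\le2\rho^{2T}R^2$.

*Proof.* Part (iii) follows from Lemmas 1 and 6.

For (i), use a rotation chain with $k=\lfloor d/m\rfloor\ge192m^2\sqrt S$. For (ii), use a pointer chain with $N=512m^2S$ and the vectors of Lemma 4. In both cases $mk\le d$, $m\ge3$, and Lemma 3 applies.

Add $\frac\omega2\|\cdot\|^2$ on the unused coordinates to both functions of Lemma 7. Give $\mathcal F_1$ to half of the clients and $\mathcal F_2$ to the other half. In case (i) this is a linear regression instance. Assumption 2 holds with equality for
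$$R^2=2\|x^*\|^2=2\,\frac{1-\theta^{2m}}{1-\theta^2}.$$
Any other $R$ is obtained by replacing $\mathcal F_c$ with $a^2\mathcal F_c(\cdot/a)$.

Set all delays to $\tau_{\max}$ and fix the seed. By Lemma 1, the two players can simulate the protocol deterministically in $T$ rounds with budget $S$.

Let $T<t\le m$, and let $u$ be a unit vector parallel to the block $\hat x_t$. Then
$$\|\hat x_t-x_t^*\|^2\ge\theta^{2(t-1)}\big(1-\langle u,v_t\rangle^2\big).$$
The vector $u$ is computed from $T\le t-1$ rounds, so (3) applies. Summing over $t$ and averaging over the chain gives
$$\mathbb E\|\hat x-x^*\|^2\ge\frac56\sum_{t=T+1}^m\theta^{2(t-1)}\ge\frac5{12}\,\theta^{2T}\big(1-\theta^{2(m-T)}\big)R^2 .$$
We have $\theta^{2(m-T)}\le\rho^{2\sqrt\kappa}\le e^{-4}$. In both cases, $\theta^{2T}\ge(1-2\eta T)\rho^{2T}\ge\frac78\rho^{2T}$. Since $\frac5{12}\cdot\frac78(1-e^{-4})>\frac13$, the claimed bound holds on average over the chain for every seed. Averaging over the seed shows that it holds for some instance. ∎

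**Remark 2 (Rounds and staleness).** In the range where the bounds match, the optimal number of server updates for root-mean-square error $\varepsilon\le R$ is
$$(\tau_{\max}+1)\Big(\frac{\ln(R/\varepsilon)}{\ln(1/\rho)}+O(\sqrt\kappa)\Big).$$
For large $\kappa$ and small $\varepsilon$ this is asymptotic to $\frac12(\tau_{\max}+1)\sqrt\kappa\ln(R/\varepsilon)$. The guarantee stated in [1, Thm. 1] does not involve $\tau_{\max}$. Theorem 1 shows that no dimension-free bound tending to zero with $\mathcal J$ can hold uniformly in $\tau_{\max}$.

**Remark 3 (The budgets).** Fix $C$, $\kappa$ and $T$. Then $S_0=O(d)$, while (i) allows $S=\Omega(d^2)$ and (ii) allows $S=2^{\Omega(d)}$. These orders are essentially the largest possible. With $O(d^2\log d)$ bits, the clients can send their rounded quadratics in one round. With $2^{O(d)}$ bits, they can send the rounded values of $\mathcal F_c-\mathcal F_c(0)$ on a fine net of the ball of radius $R$.

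**Remark 4 (Other settings).**

- *Odd $C\ge3$ and $\kappa>2$.* Build the pair with $2\mu$ in place of $\mu$. Give $\mathcal F_2$ to $(C-1)/2$ clients and $\frac{C-1}{C+1}\mathcal F_1$ to the others. The minimizer is unchanged, and the lower bounds hold with $\kappa/2$ in place of $\kappa$ and $2/9$ in place of $1/3$.
- *Similar clients.* If $L=\mu+\delta$, the client Hessians in (i) differ by at most $\delta$. For $\delta\ge\mu$, this gives the bound $\Omega(\sqrt{\delta/\mu}\log(1/\varepsilon))$ of [9] for arbitrary protocols.
- *No strong convexity.* For $T\ge2$, take $\mu=L/T^2$. Then $\rho^{2T}\ge1/81$, and so $\mathbb E\mathcal F(\hat x)-\mathcal F(x^*)\ge L\|x^*\|^2/(243T^2)$.

## VI. Linear SVM Classification

The clients now hold $n$ labelled examples in total. We represent an example by the product $a\in\mathbb R^d$ of its label and its feature vector. The task is to find a *separator*, that is, a vector $x$ with $\langle a,x\rangle>0$ for all examples. Up to scaling, this means reaching zero hinge loss. The data have *margin* $\gamma$ if $\|a\|\le1$ for all examples and some unit vector $x$ has $\langle a,x\rangle\ge\gamma$ for all of them.

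We count rounds, and Lemma 1 converts the results to server updates.

### A. Lower bounds

**Theorem 2.** Let $m\ge2$ and $N\ge512m^2S$. Each of the following classes contains a distribution of separable two-client instances on which every protocol with budget $S$ and fewer than $m$ rounds finds a separator with probability at most $1/8$.

(i) Instances with dimension $d\le1600m^3\ln N$, at most $mN+2d$ examples, and margin $1/(80\sqrt{m^3\ln N})$.

(ii) Instances with dimension $d=2m+1$ and $mN+2$ examples whose entries are integers of $O(m\log N)$ bits.

*Proof.* Take a pointer chain, and denote its pointers by $w_1,\dots,w_m\in[N]$. We describe examples as strict homogeneous inequalities. The examples of level $t$ go to the holder of $U_t$, and the public ones go to either client. As before, we may fix the seed.

(i) Use the vectors of Lemma 4 and the variables $x_0\in\mathbb R$ and $x_1,\dots,x_m\in\mathbb R^k$. The examples are

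- level 1: $\ \langle e_{w_1},x_1\rangle-\frac34x_0>0$;
- level $t\ge2$: $\ \langle e_{U_t(w)},x_t\rangle-\langle e_w,x_{t-1}\rangle+3\eta x_0>0$ for all $w\in[N]$;
- public: $\ 2x_0/\sqrt k\pm x_{m,i}>0$ for all $i\in[k]$.

Evaluate the left sides at $(1,e_{w_1},\dots,e_{w_m})$. The first equals $1/4$. Those of level $t$ equal $3\eta$ for $w=w_{t-1}$ and are at least $\eta$ otherwise. The public ones are at least $k^{-1/2}$, and $k^{-1/2}\le\eta$.

Each coefficient vector has norm at most 2. After halving these vectors, the margin is at least $1/(2\sqrt{k(m+1)})$. Since $d=mk+1\le k(m+1)\le1600m^3\ln N$, the instance has the stated parameters.

Now let $x$ be any separator. The public examples give $x_0>0$ and $\|x_m\|<2x_0$. Adding the inequalities along $w_1,\dots,w_m$ gives
$$\langle e_{w_m},x_m\rangle>\big(\tfrac34-3\eta m\big)x_0=\tfrac9{16}x_0 .$$
Thus $u=x_m/\|x_m\|$ satisfies $\langle e_{w_m},u\rangle^2>(9/32)^2>1/(8m)$. By Lemma 4, $x$ determines a set of fewer than $16m$ pointers that contains $w_m$. Lemma 3 completes the proof of (i).

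(ii) Use scalar variables $x_0,p_1,q_1,\dots,p_m,q_m$. Put $\xi=N^{-2m}/4$ and
$$D_t(w)=w^2x_0-2wp_t+q_t .$$
The examples are

- level 1: $\ D_1(w_1)<\xi x_0$;
- level $t\ge2$: $\ D_t(U_t(w))<N^2D_{t-1}(w)+\xi x_0$ for all $w\in[N]$;
- public: $\ x_0>0$, and $D_m(w)>-x_0/4$ for all $w\in[N]$.

Multiplying by $1/\xi$ makes all coefficients integers. The choice $x_0=1$, $p_t=w_t$, $q_t=w_t^2$ gives $D_t(w)=(w-w_t)^2$ and satisfies every inequality.

Scale any separator so that $x_0=1$. Following the chain gives
$$-\tfrac14<D_m(w_m)<\xi\sum_{j=0}^{m-1}N^{2j}\le\tfrac14 .$$
The function $D_m$ is a monic quadratic, so its second divided differences equal 1. If $|D_m|<1/4$ held at three distinct integers, the corresponding divided difference would be less than $\frac14(\frac12+1+\frac12)$ in absolute value. So the separator determines a set of at most two pointers that contains $w_m$, and Lemma 3 applies. ∎

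### B. Matching upper bounds

We use Clarkson's reweighting method [21], whose distributed form appears in [17]. The exponent $2/3$ is also attained by ball acceleration [22], and it appears in the oracle lower bounds of [25]. Here it follows from averaging the iterates.

**Theorem 3.** Let $h=\log_2(en)$, and suppose the data are separable. A separator can be found in $T+1$ rounds, with each client sending $O(dT\log(dT))$ examples per round, in each of the following cases.

(i) The margin is $\gamma$ and $T\ge4(h/\gamma)^{2/3}$. The output then has margin at least $\gamma/2$.

(ii) $T>dh$.

*Proof.* All examples start with weight one. In round $t$, each client does the following.

1. If $t\ge2$, it doubles the weight of each of its examples with $\langle a,x^{t-1}\rangle<1$, and it sends an example minimizing $\langle a,x^{t-1}\rangle$.
2. It sends a set of its examples that meets every open halfspace containing more than a $1/T$ fraction of its weight. By the $\varepsilon$-net theorem [26], such a set exists with $O(dT\log(dT))$ elements.

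The server lets $x^t$ be the point of least norm with $\langle a,x\rangle\ge1$ for all examples received so far.

Say that $x^t$ violates $a$ if $\langle a,x^t\rangle<1$. By step 2, the examples violated by $x^t$ carry at most a $1/T$ fraction of each client's weight. After $T$ doubling steps, the total weight is therefore at most $n(1+1/T)^T\le en$. So each example is violated by at most $h$ of the points $x^1,\dots,x^T$.

(i) The points $x^t$ are projections of the origin onto decreasing convex sets. Hence
$$\|x^{t+1}-x^t\|^2\le\|x^{t+1}\|^2-\|x^t\|^2,\qquad \|x^t\|\le1/\gamma .$$
It follows that at least $T/2$ indices $t\le T$ have $\|x^{t+1}-x^t\|\le\sqrt{2/T}/\gamma$. Output the average $\bar x$ of $x^t$ over these indices.

The point $x^{t+1}$ satisfies the example that $x^t$ violates most. So $1-\langle a,x^t\rangle\le\|x^{t+1}-x^t\|$ for every example $a$. Consequently,
$$\langle a,\bar x\rangle\ge1-\frac{2h}T\cdot\frac{\sqrt{2/T}}\gamma\ge\frac12,\qquad\|\bar x\|\le\frac1\gamma .$$

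(ii) Let $x^\dagger$ be the point of least norm that violates no example. By the optimality conditions and Carathéodory's theorem, it is also the point of least norm for some set $B$ of at most $d$ examples. Since $T>dh$, some $x^t$ with $t\le T$ violates no example of $B$. As $\|x^t\|\le\|x^\dagger\|$, uniqueness gives $x^t=x^\dagger$. All later iterates then equal $x^\dagger$. ∎

**Remark 5.** In case (i), each example may first be rounded to within $\gamma/8$ inside the unit ball, using $O(d\log(2/\gamma))$ bits. The output still separates the original data. Take the budget $S$ to be a sufficiently large polynomial in the problem parameters. Theorems 2 and 3 then show that, up to logarithmic factors, the round complexity is $\gamma^{-2/3}$ for margin $\gamma$ in high dimension, and $d$ for integer data without a margin assumption.

## VII. Conclusion

We determined the best convergence rate of AFL on smooth, strongly convex problems in high dimension, without restricting what the clients compute or send. The rate is that of FedSplit, slowed by exactly the factor $\tau_{\max}+1$. Richer messages do not improve it until their size, as a function of the dimension, is comparable to that of a full description of the objective. For separable SVM classification we obtained round complexities that are tight up to logarithms.

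The powers of $m$ in the dimension conditions of Theorem 1 have not been optimized. The full trade-off between bits and rounds remains open when $d$ is a small power of $\kappa$. So does the round complexity of classification for margins between $d^{-1/2}$ and exponentially small values.

## Appendix

*Proof of Lemma 2, Case I.* Write the Gaussian matrix in polar form as $G=UM$, where $M=(G^\top G)^{1/2}$. By orthogonal invariance, $U$ is Haar distributed and independent of $M$, and $\mathbb EM=\alpha\,\mathrm{Id}$ for some $\alpha>0$.

We have $\mathbb E\operatorname{tr}M^2=k^2$ and $\mathbb E\operatorname{tr}M^4=k^2(2k+1)\le3k^3$. Hölder's inequality gives
$$k^6=(\mathbb E\operatorname{tr}M^2)^3\le(\mathbb E\operatorname{tr}M)^2\,\mathbb E\operatorname{tr}M^4\le3\alpha^2k^5,$$
so $\alpha^2\ge k/3$.

The eigenvalues $q_i$ of the form $q$ lie in $[0,1/r]$, and their sum is $\mathbb Eq(G)\le r$. The function $\exp(rq/4)$ is convex, and $\mathbb E[G\mid U]=\alpha U$. By Jensen's inequality,
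$$\mathbb Ee^{kr\,q(U)/12}\le\mathbb Ee^{r\,q(\alpha U)/4}\le\mathbb Ee^{r\,q(G)/4}=\prod_i\Big(1-\frac{rq_i}2\Big)^{-1/2}\le e^{r^2/2}.$$
The last step uses $(1-y)^{-1/2}\le e^y$ for $0\le y\le1/2$.

*Case II.* The variables $rY_w(U(w))$ are independent and lie in $[0,1]$, where $e^y\le1+2y$. Therefore $\mathbb Ee^{rq(U)}\le\exp(2r\,\mathbb Eq(U))\le e^{2r^2/N}$. ∎

## References

[1] A. Forootani and R. Iervolino, "Asynchronous federated learning: A scalable approach for decentralized machine learning," arXiv:2412.17723, 2024.

[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

[4] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!," *ICML*, 2022.

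[5] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," *NeurIPS*, 2020.

[6] M. Safaryan, R. Islamov, X. Qian, and P. Richtárik, "FedNL: Making Newton-type methods applicable to federated learning," *ICML*, 2022.

[7] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," *ALT*, 2020.

[8] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa, "DREAM: Delay-resistant acceleration with momentum," arXiv:2610.37444, 2026.

[9] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[10] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[11] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," *NeurIPS*, 2018.

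[12] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," *NeurIPS*, 2023.

[13] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[14] S. Vempala, R. Wang, and D. Woodruff, "The communication complexity of optimization," *SODA*, 2020.

[15] M. Ghadiri et al., "Improving the bit complexity of communication for distributed convex optimization," *STOC*, 2024.

[16] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," *COLT*, 2019.

[17] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," *PODS*, 2019.

[18] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

[19] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

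[20] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Trans. Autom. Control*, 2017.

[21] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, 1995.

[22] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Thinking inside the ball: Near-optimal minimization of the maximal loss," *COLT*, 2021.

[23] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, 1994.

[24] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," *NeurIPS*, 2016.

[25] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria," *COLT*, 2025.

[26] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, 1987.

[27] A. Taylor, J. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, 2017.
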